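# One Spare Feature Replaces the Jacobian: What Temporal-Instantaneous Autoencoders Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song et al. introduced temporal-instantaneous autoencoders to extract causal relations among concepts from language model activations. Their loss charges $\ell_1$ norms for the estimated noise and for the relation matrices. It omits the *log-determinant* on which likelihood-based source separation depends. We determine its global minimizers when the decoder is normalized and the sparsity weight tends to zero. With as many features as activation dimensions, the minimizers miss the true noise for almost every mixing matrix. With *one more feature*, or any fixed number more, the penalty on instantaneous relations becomes the missing Jacobian: for every nondegenerate data distribution, the rescaled residuals converge to those of a Laplace maximum-likelihood fit. In exchange, the instantaneous matrix becomes an amplifier, which diverges even if the data contain no relations. Under the generative model, noise recovery persists however fast the width grows. We prove this through a sharp form of Morgenstern's determinant bound for linear circuits.

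## 1 Introduction

Sparse autoencoders (SAEs) describe the activations of a large language model (LLM) by a list of features [7]. Song et al. [1] add a linear structural equation model to this description. Their estimator learns time-delayed and instantaneous relation matrices, whose largest entries are read as causal links between concepts. The method is supported by an identifiability theorem and scales well because it evaluates no Jacobian.

Two gaps separate that theorem from the estimator. First, the theorem compares models that generate the same observations, but the loss does not enforce this. Its noise term is a Laplace negative log-likelihood with the log-determinant left out. Second, the theorem allows at most as many features as activation dimensions, whereas the LLM experiments use up to eight times as many. With a linear encoder, the additional features are linear functions of the others, and the instantaneous matrix can exploit them.

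We therefore ask: **what does this loss use its instantaneous relations for?** The answer is that the second gap closes the first. Spare features let the instantaneous graph amplify tiny residuals into full-size activations. To leading order, the cost of amplification depends only on a determinant, and this is the determinant that the loss omits. Our contributions are:

1. For any fixed width above the activation dimension, we find the optimal value and the limiting form of all global minimizers. They perform Laplace maximum likelihood. No generative model is assumed.
2. We show that the dominant instantaneous relations of these minimizers are amplifier edges, and that the non-vanishing features are orthogonal coordinates of the activation.
3. We show that the width threshold is exact: without a spare feature, noise recovery generically fails.
4. We extend noise recovery to arbitrarily growing widths, using a determinant inequality for $\ell_1$-weighted linear circuits that is sharp including its additive constant.

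## 2 Problem Setting

Let $x_t\in\mathbb R^m$, $m\ge2$, be the activation at token $t$, and let $p_t=(x_{t-1},\dots,x_{t-L})\in\mathbb R^{mL}$ be its history. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\mathbf e_i$ for coordinate vectors. Our main theorem needs only the following assumption, which also covers empirical distributions of token windows.

- **A1 (Nondegenerate data).** The law of $(x_t,p_t)$ does not depend on $t$ and has a finite, nonsingular second-moment matrix.

To discuss recovery, we use the generative model of [1] with $m$ concepts:
$$x_t=Az_t,\qquad z_t=Mz_t+\sum_{\tau=1}^L B_\tau z_{t-\tau}+\epsilon_t. \tag{1}$$
Here $A$ is invertible and $M$ is the weighted adjacency matrix of a directed acyclic graph. Thus $x_t=Cp_t+H\epsilon_t$ for some matrix $C$, where $H=A(I-M)^{-1}$ and $\det H=\det A$.

**The estimator.** A model of width $n$ has an encoder $F\in\mathbb R^{n\times m}$, a decoder $D\in\mathbb R^{m\times n}$, a strictly lower triangular $\hat M\in\mathbb R^{n\times n}$, and lag matrices $\hat B_\tau\in\mathbb R^{n\times n}$. Its features and residuals are
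$$\hat z_t=Fx_t,\qquad \hat\epsilon_t=(I-\hat M)\hat z_t-\sum_\tau\hat B_\tau\hat z_{t-\tau}.$$
The loss of [1, Section 4], per token, is
$$\mathcal L=\mathbb E|x_t-DFx_t|^2+\alpha\,\mathbb E\|\hat\epsilon_t\|_1+\beta\Big(\|\hat M\|_1+\sum_\tau\|\hat B_\tau\|_1\Big). \tag{2}$$

**The likelihood.** We call $r_t=Vx_t-\Gamma p_t$ a *maximum-likelihood residual* if $(V,\Gamma)$, with $V\in\mathbb R^{m\times m}$, minimizes the Laplace negative log-likelihood
$$\mathbb E\|Vx_t-\Gamma p_t\|_1-\log|\det V|. \tag{3}$$
Let $v_i^\top$ be the rows of $V$, and define
$$\nu(w)=\min_c\mathbb E|w^\top x_t-c^\top p_t|,\qquad J=\min_{\det V\ne0}\frac{\prod_i\nu(v_i)}{|\det V|}.$$
By A1, $\mathbb E|w^\top x_t-c^\top p_t|$ is a norm in $(w,c)$. Hence $\nu$ is a norm, and $J$ is positive and attained. Since $y-\log y\ge1$, with equality only at $y=1$, the minimum of (3) is $m+\log J$. It is attained exactly when
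$$\mathbb E|r_{t,i}|=\nu(v_i)=1\ \text{ for all } i,\qquad J|\det V|=1. \tag{4}$$

**Remark on Normalization and the Regime.** Without a scale convention, (2) has no minimizer for $n\ge m$: shrinking $F$ and enlarging $D$ sends it to zero. We use the usual convention of dictionary learning and SAEs, that **every column of $D$ has norm at most one**. Sublevel sets are then compact, because the penalty bounds $\hat M$ and $\hat B_\tau$ and the noise term bounds $(I-\hat M)F$. So minimizers exist.

In identifiability arguments, sparsity breaks ties between models that fit equally well. Accordingly, all limits below are taken along a sequence of weights with
$$\alpha\ \text{bounded},\qquad \lambda:=\alpha/\beta\to\infty.$$
The data law is fixed, and a global minimizer is chosen for each pair of weights. Convergence of residuals means convergence of their coefficients on $(x_t,p_t)$, or equivalently convergence in $L^2$.

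## 3 Theoretical Guarantees

**Theorem 1 (Implicit Jacobian).** *Assume A1, fix any $n>m$, and put $s=(\lambda^mJ)^{1/n}$. Then*
$$\min\mathcal L=\beta\,(ns+o(s)),$$
*and the error $o(s)$ is $O(1)$ if $m$ divides $n$. The minimizers satisfy $\sum_\tau\|\hat B_\tau\|_1=O(s/\lambda)\to0$. Every sequence of minimizers has a subsequence along which the following hold, for some set $S$ of $m$ features.*

- *(a) Residuals. The vector $(\lambda/s)\hat\epsilon_t$ converges. Its limit is zero outside $S$, and on $S$ it is a maximum-likelihood residual.*
- *(b) Relations. The matrix $\hat M/s$ converges. The rows of the limit indexed by $S$ vanish. The other $n-m$ rows have $\ell_1$ norm one, at most two nonzero entries each, and pairwise disjoint supports.*
- *(c) Features. The encoder converges. There is an orthonormal basis $q_1,\dots,q_m$ such that each limiting feature is a multiple, possibly zero, of some $q_j^\top x_t$.*

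**Proof Sketch.** The estimator is a linear circuit that must amplify its residuals by a factor $\lambda$. A determinant expansion bounds the volume gain by a product of $n$ vertex costs, and the arithmetic–geometric mean inequality bounds their sum from below. The construction in Section 4 attains this bound for every $n>m$. The equality cases give (a)–(c). The full proof is in Appendix A.1.

**Discussion.** The value formula says that $n\log\min\mathcal L$ equals the minimum of (3), up to a data-independent term and $o(1)$. Yet (2) contains no determinant, matrix inverse or whitening step. The theorem also holds, with the same proof, under $\|D\|_F^2\le m$, the constraint form of weight decay on the decoder.

**Corollary 1 (Noise Recovery).** *Suppose that the following holds.*

- **A2 (Scale-mixture noise).** *The data are a stationary, square-integrable solution of (1), with $\epsilon_t$ independent of the past. The components of $\epsilon_t$ are independent scale mixtures of centered Gaussians, and at most one is Gaussian. Units are chosen so that $\mathbb E|\epsilon_{t,i}|=1$.*

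*Then A1 holds, $J=|\det A|$, and the limit on $S$ in Theorem 1(a) is a signed permutation of $\epsilon_t$. However, $\|\hat M\|_1\sim(n-m)s\to\infty$ for every $M$, including $M=0$. The limiting features can contain nonzero multiples of all the concepts $z_{t,i}$ only if the columns of $A$ are orthogonal.*

*Proof.* A nontrivial linear combination of $x_t,\dots,x_{t-L}$ contains a nontrivial combination of its most recent noise vector, which is independent of the remaining terms. This gives A1.

Write $\epsilon_{t,i}=\omega_i\chi_i$ with independent factors, where $\chi_i$ is centered normal, $\omega_i\ge0$, and $\mathbb E|\chi_i|=\mathbb E\omega_i=1$. Conditioning on $(\omega,p_t)$ and then using Jensen's inequality gives
$$\mathbb E|u^\top\epsilon_t+c^\top p_t|\ \ge\ \mathbb E\Big(\sum_iu_i^2\omega_i^2\Big)^{1/2}\ \ge\ |u|. \tag{5}$$
The first inequality is strict unless $c^\top p_t=0$ almost surely, that is, unless $c=0$. If $u_iu_j\ne0$ for some $i\ne j$, equality in the second forces $\omega_i=\omega_j$ almost surely. By independence both are then constant, which gives two Gaussian components. So the two ends of (5) are equal exactly when $c=0$ and $u$ has at most one nonzero entry.

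Apply (5) to each entry of $r_t=VH\epsilon_t+(VC-\Gamma)p_t$. Hadamard's inequality gives $\prod_i\mathbb E|r_{t,i}|\ge|\det V||\det H|$. For invertible $V$, equality holds exactly when $r_t$ is a scaled permutation of $\epsilon_t$. This identifies $J$ and the maximum-likelihood residuals. The last two claims follow from (b) and (c), because $A^{-1}$ has orthogonal rows exactly when $A$ has orthogonal columns. ∎

**Discussion.** A2 covers the Laplace noise simulated in [1], as well as logistic, Bernoulli–Gaussian and finite-variance Student noise.

The corollary separates recovering the noise from recovering the relations. Replacing $z_t$ by $(I-M)z_t$ in (1) gives an equivalent model without instantaneous relations. A sparsity constraint on $M$ alone, as in [1, Corollary 1], therefore prefers the empty graph. Only the penalty on the lag matrices could favor the true $M$, and Theorem 1 shows that a wide model makes that penalty negligible.

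The spare feature cannot be dropped. For invertible $V$, let $\delta_i(V)$ be the distance from $v_i$ to the span of $v_1,\dots,v_{i-1}$, and put
$$\Psi(V)=\sum_i\nu(v_i)/\delta_i(V).$$

**Theorem 2 (Necessity of a Spare Feature).** *Assume A1, $n=m$, and also $\alpha\to0$. Every sequence of minimizers has a subsequence along which $D$ tends to an orthogonal matrix and $(I-\hat M)F$ tends to a minimizer of $\Psi$.*

*Suppose further that A2 holds and no noise component has an atom at zero. Then for every $M$ and Lebesgue-almost every $A$, no subsequence of $\hat\epsilon_t$ converges to a scaled permutation of $\epsilon_t$.*

**Proof Sketch.** A unit triangular matrix does not change Gram–Schmidt lengths, so the decoder constraint bounds each $\delta_i$ separately. The likelihood minimizes the *product* of the ratios $\nu(v_i)/\delta_i$, whereas the square model minimizes their *sum*. The true unmixing matrix is generically not even stationary for that sum. See Appendix A.2.

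Finally, we let the width vary with $\lambda$. For $\theta\in[0,1]$, define
$$\kappa(\theta)=\sup_{k\ge1}\ \sup_{y\in[0,\infty)^k}\ e^{-(y_1+\dots+y_k)/e}\sum_{j=1}^k\theta^{k-j}y_1\cdots y_j .$$
Appendix A.3 shows that $\kappa$ is continuous, with $1=\kappa(0)\le\kappa(\theta)\le e$.

**Theorem 3 (Arbitrary Width).** *Assume A2, and let $n>m$ vary arbitrarily along the sequence. Put*
$$\Delta=\lambda^m|\det A|,\quad \bar n=\min(n,\log\Delta),\quad s=\Delta^{1/\bar n},\quad K=\bar n-m\log\kappa(e/s).$$
*Then $\min\mathcal L=\beta s\,(K+o(1))$, and the minimizers satisfy $\|\hat M\|_1=s\,(K-m+o(1))$. Moreover, there are labels $i(v)\in\{1,\dots,m\}$ and scalars $\gamma_v$ such that*
$$\sum_{v=1}^n\mathbb E\Big|\frac\lambda s\hat\epsilon_{t,v}-\gamma_v\epsilon_{t,i(v)}\Big|\to0,\qquad \sum_{v:\,i(v)=i}|\gamma_v|\to1\quad\text{for each } i.$$

**Proof Sketch.** Multilinearity reduces any circuit to disjoint paths without raising its cost or lowering its determinant. A concave inequality for singular values then gives a sharp bound. Applying that bound to linear perturbations of a minimizer forces its residuals onto the noise axes. See Appendix A.3.

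**Discussion.** At every width above $m$, the residuals thus contain each true noise component and asymptotically nothing else. Once $n\ge\log\Delta$, we have $s=e$ and
$$\|\hat M\|_1=e\log|\det A|+em\log\lambda-em\big(1+\log\kappa(1)\big)+o(1).$$
Up to a data-independent term, the total strength of the learned instantaneous relations is $e$ times the log-Jacobian of the mixing. The true relations $M$ and $B_\tau$ do not appear.

## 4 Implementation of the Jacobian

We now construct estimators that attain the value in Theorem 1.

### 4.1 Estimators as Circuits

A *circuit* is a triple $(D,\hat M,W)$, where $D$ and $\hat M$ are as above and $W\in\mathbb R^{n\times m}$ has rows $w_v^\top$. Vertex $v$ receives the source $w_v^\top$ and a weighted sum of its parents. The circuit computes
$$X=D(I-\hat M)^{-1}W.$$
An estimator gives a circuit by setting $W=\lambda(I-\hat M)F$. With $R=DF$, we then have
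$$X=\lambda R,\qquad \lambda\,\mathbb E|\hat\epsilon_{t,v}|\ge\nu(w_v). \tag{6}$$

Conversely, suppose that a circuit computes $\lambda I$. Put $F=(I-\hat M)^{-1}W/\lambda$, so that $DF=I$. Choose $c_v=(c_{v,1},\dots,c_{v,L})$ attaining the minimum in $\nu(w_v)$. By A1, $|c_v|=O(|w_v|)$. Let row $v$ of $\hat B_\tau$ be $c_{v,\tau}^\top D/\lambda$. Then $\lambda\hat\epsilon_{t,v}=w_v^\top x_t-c_v^\top p_t$, and therefore
$$\frac{\mathcal L}{\beta}=\|\hat M\|_1+\sum_v\nu(w_v)+O\Big(\frac{\|D\|_1}{\lambda}\sum_v|w_v|\Big). \tag{7}$$

### 4.2 The Amplifier

One spare vertex might seem able to amplify only one direction. In fact its gain can be spread over all $m$ directions, in any fixed proportions, at lower-order cost.

**Lemma 1 (Amplifier).** *Let $n>m$ and $s=(\lambda^mJ)^{1/n}$. For all sufficiently large $s$,*
$$\min\mathcal L\le\beta\big(ns+O(s^{1-1/m})\big).$$
*The threshold on $s$ and the implied constant do not depend on $n$.*

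*Proof.* Fix $V$ with $\nu(v_i)=1$ and $J|\det V|=1$. Gram–Schmidt gives $V^{-1}=J^{1/m}Q\Lambda U$, where $Q$ is orthogonal, $U$ is unit lower triangular, and $\Lambda=\operatorname{diag}(d_i)$ has $d_i>0$ and $\prod_i d_i=1$. Write $n=km+r$ with $k\ge1$ and $1\le r\le m$, and put $\rho=s^{1/m}$. On $\mathbb R^{m+r}$, define
$$N_a=I+\rho\sum_{i=1}^m d_{a,i}\,\mathbf e_{a+i}\mathbf e_{a+i-1}^\top\quad(1\le a\le r),\qquad N=N_r\cdots N_1,$$
where $d_{1,i}=d_i$ and $d_{a,i}=1$ for $a>1$. Conjugation by $\operatorname{diag}(\rho^i)$ shows that the $(i,j)$ entries of $N$ and $N^{-1}$ are constants times $\rho^{i-j}$.

Each factor of $N$ raises an index by at most one. Hence $N_{ij}=0$ for $i-j>r$, and $N_{i+r,i}=\rho^rd_i$. The block of $N$ in the last $m$ rows and first $m$ columns is therefore $\rho^r(\Lambda+O(1/\rho))$.

The matrix $N_a^{-1}$ is unit lower triangular and differs from $I$ only on the block indexed by $\{a,\dots,a+m\}$. Consider $N^{-1}\mathbf e_j=N_1^{-1}\cdots N_r^{-1}\mathbf e_j$. The factors with $a>j$ fix $\mathbf e_j$, and those with $a<j$ do not change any coordinate from $j+m$ onward. So this column vanishes beyond coordinate $j+m$. For $j\le r$, that coordinate equals $(-\rho)^m\prod_id_{j,i}=\pm s$. Thus $N^{-1}$ has $r$ entries of modulus $s$, none in its first $m$ rows, and all its other entries are $O(\rho^{m-1})$.

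On the first $m+r$ vertices, set $I-\hat M=\operatorname{diag}(U^{-1},I_r)N^{-1}$. Extend each of the last $m$ of these vertices by a path of $k-1$ new vertices, with edge weights $s$. There are now $n$ vertices, and
$$\|\hat M\|_1=(n-m)s+O(s/\rho).$$
Let $D$ equal $Q$ on the $m$ path ends and zero elsewhere. Let $W_0$ equal $sV$ in its first $m$ rows and zero elsewhere. This circuit computes
$$X_0=s^k\rho^r\,Q(\Lambda+O(1/\rho))UV=\lambda\,(I+O(1/\rho)),$$
because $s^k\rho^r=s^{n/m}=\lambda J^{1/m}$. With $W=\lambda W_0X_0^{-1}$, it computes exactly $\lambda I$, and $\sum_v\nu(w_v)=ms+O(s/\rho)$. Now apply (7), whose error term is $O(s/\lambda)=O(s/\rho)$. ∎

### 4.3 Case Study

Let $m=2$ and $x_t=\epsilon_t$, with independent Laplace entries, so that the data have no relations of either kind. The true model has loss $2\alpha$. Take $n=3$ and $\rho=\lambda^{1/3}$, and drop the time index. The features
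$$\hat z_1=x_1/\rho-x_2/\rho^2,\qquad \hat z_2=x_1,\qquad \hat z_3=x_2$$
reconstruct $x$ exactly and satisfy
$$\hat z_2=\rho\,\hat z_1+x_2/\rho,\qquad \hat z_3=\rho\,\hat z_2-\rho^2\hat z_1 .$$
The residual vector is $\rho^{-1}(x_1-x_2/\rho,\ x_2,\ 0)$, and the loss is $(3+o(1))\alpha/\rho$. By Theorem 1, this is optimal to leading order. The estimator recovers the noise, but it reports a relation of diverging weight $\rho$ between two independent concepts.

## 5 Related Work

**Temporal Causal Representation Learning.** The model and loss are due to Song et al. [1], whose identifiability argument builds on [2]. Nonlinear models with instantaneous relations are identified under variability and sparsity conditions in [3, 4]. These results compare observationally equivalent models. They do not describe the minimizers of (2), and we know of no earlier analysis of them. Estimating a non-Gaussian autoregression through criteria such as (3) is classical [5, 6].

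**Autoencoders and Volume Terms.** Reconstruction ICA [8] replaces an orthogonality constraint by a reconstruction cost, and its equivalence with ICA relies on whitening. Recent methods add explicit substitutes for the log-determinant [9] or minimize a volume directly [10]. Dorrell [11] studies how optimality shapes sparse dictionaries. The orthogonal decoders found here parallel the effect found for variational autoencoders in [12]. In our setting, the volume term is produced by a penalty meant to select causal edges.

**Representation Costs and Linear Circuits.** Weight decay in fully connected linear networks induces Schatten quasi-norms [13]. Logarithms of singular values appear at infinite depth in the work of Jacot [14] and Boix-Adsera [15], which are the closest precedents for our mechanism. Here the graph is learned, and the leading cost depends on the determinant alone with only $m+1$ units.

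Bounding a circuit's size by the determinant it computes is Morgenstern's idea [16]. Lemma 2 adapts it, and Lemma 3 gives the sharp form for $\ell_1$ weights. Lemma 1 was suggested by Horn's theorem on triangular matrices with prescribed singular values [17]. The factorization in Appendix A.1 is related to the unit triangular factorizations in [18].

## 6 Conclusion

With a normalized decoder and a small sparsity weight, the temporal-instantaneous loss performs Laplace maximum likelihood as soon as it has one spare feature. Without one, it generically misses the true noise. The instantaneous graph makes this possible by acting as an amplifier. In this regime, the residuals are the part of the model that carries a recovery guarantee, and a large instantaneous coefficient is not by itself evidence of a relation between concepts.

## References

[1] X. Song, J. Sun, Z. Li, Y. Zheng, K. Zhang. LLM interpretability with identifiable temporal-instantaneous representation. NeurIPS, 2025. arXiv:2509.23323.

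[2] K. Zhang, A. Hyvärinen. A general linear non-Gaussian state-space model: identifiability, identification, and applications. ACML, 2011.

[3] Z. Li et al. On the identification of temporal causal representation with instantaneous dependence. ICLR, 2025.

[4] T. Yamada, H. Morioka, Y. Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452, 2026.

[5] A. Hyvärinen, K. Zhang, S. Shimizu, P. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. JMLR, 2010.

[6] D. T. Pham, P. Garat. Blind separation of mixture of independent sources through a quasi-maximum likelihood approach. IEEE Trans. Signal Processing, 1997.

[7] T. Bricken et al. Towards monosemanticity: decomposing language models with dictionary learning. Transformer Circuits Thread, 2023.

[8] Q. Le, A. Karpenko, J. Ngiam, A. Ng. ICA with reconstruction cost for efficient overcomplete feature learning. NIPS, 2011.

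[9] A. Oursland. Deriving decoder-free sparse autoencoders from first principles. arXiv:2601.06478, 2026.

[10] K. Poe, U. K. R. Tadipatri, B. Haeffele, R. Vidal. BLISS: global blind identification of linear systems with sparse inputs. arXiv:2604.00520, 2026.

[11] W. Dorrell. How optimality structures sparse dictionaries: theory for interpreting SAE representations. arXiv:2606.02385, 2026.

[12] M. Rolínek, D. Zietlow, G. Martius. Variational autoencoders pursue PCA directions (by accident). CVPR, 2019.

[13] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.

[14] A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. NeurIPS, 2023.

[15] E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.

[16] J. Morgenstern. Note on a lower bound of the linear complexity of the fast Fourier transform. J. ACM, 1973.

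[17] A. Horn. On the eigenvalues of a matrix with prescribed singular values. Proc. AMS, 1954.

[18] G. Strang. Every unit matrix is a LULU. Linear Algebra Appl., 1997.

[19] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## A Technical Appendices

### A.1 Proof for Theorem 1

For $P\in\mathbb R^{n\times n}$ with rows $P_v$, put
$$Z(P,W,D)=\begin{pmatrix}P&W\\ D&0\end{pmatrix}.$$
Since $\det(I-\hat M)=1$, a Schur complement gives $|\det X|=|\det Z(I-\hat M,W,D)|$ for every circuit.

A *selection* chooses, in each of the first $n$ rows, either one nonzero entry $P_{vu}$ or the vector $w_v$ if it is nonzero. Let $S$ be the set of rows that choose $w_v$, and let $T$ be the set of columns of $P$ that are not chosen.

**Lemma 2 (Volume Bound).** *If the columns of $D$ have norm at most one, then*
$$J\,|\det Z(P,W,D)|\le\prod_{v=1}^n\big(\|P_v\|_1+\nu(w_v)\big).$$
*If both sides are equal and positive, then every selection has $|S|=m$, chooses distinct columns of $P$, makes $D_T$ orthogonal, and satisfies $J|\det W_S|=\prod_{v\in S}\nu(w_v)$.*

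*Proof.* Expand the determinant over selections by multilinearity. In each term, the rows in $S$ are supported on the last $m$ columns, and those columns are supported on $S$. So the term vanishes unless $|S|=m$. It also vanishes if a column is chosen twice. Otherwise its modulus is
$$|\det W_S|\,|\det D_T|\prod_{v\notin S}|P_{v,u(v)}|,$$
where $u(v)$ is the column chosen by $v$. The definition of $J$ gives $J|\det W_S|\le\prod_{v\in S}\nu(w_v)$. Hadamard's inequality gives $|\det D_T|\le1$, with equality only if $D_T$ is orthogonal. Summing over selections proves the bound. Equality in the sum requires equality in every term. ∎

**Step 1: The optimal value.** Lemma 1 gives $\mathcal L\le\beta(ns+o(s))$. This tends to zero, because $\beta s=\alpha s/\lambda$ and $n>m$. By A1, $R=DF\to I$.

Put $a_v=\|\hat M_v\|_1+\nu(w_v)$. Lemma 2 and (6) give $s^n|\det R|\le\prod_v(1+a_v)$. Hence
$$\sum_va_v\ge ns|\det R|^{1/n}-n=ns-o(s). \tag{8}$$
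Since $\mathcal L/\beta\ge\sum_va_v$, this proves the value formula. With $\xi=(\lambda/s)\hat\epsilon_t$, it also proves
$$\sum_va_v/s\to n,\qquad \mathbb E|\xi_v|-\nu(w_v/s)\to0\quad\text{for each } v. \tag{9}$$

By A1, the coefficients of $\xi$ are bounded, so $\hat B_\tau F=O(s/\lambda)$. Replacing $\hat B_\tau$ by $\hat B_\tau FR^{-1}D$ leaves the residuals unchanged. Minimality therefore gives $\sum_\tau\|\hat B_\tau\|_1=O(s/\lambda)$.

**Step 2: Residuals and relations.** Pass to a subsequence with
$$(\hat M/s,\ W/s,\ D,\ \xi)\to(M^\circ,W^\circ,D^\circ,\xi^\circ),$$
and let $a_v^\circ=\lim a_v/s$. Divide the first $n$ rows of $Z(I-\hat M,W,D)$ by $s$ and take limits. This gives
$$1=J|\det Z(-M^\circ,W^\circ,D^\circ)|\le\prod_va^\circ_v\le\Big(\frac1n\sum_va_v^\circ\Big)^n=1.$$
So every $a_v^\circ=1$, and the equality case of Lemma 2 applies.

No row can have both $M^\circ_v\ne0$ and $w^\circ_v\ne0$, since changing its choice would change $|S|$. Thus $S$ is the same set of $m$ rows for every selection. By (9), $\xi^\circ_v=0$ outside $S$, and $\mathbb E|\xi_v^\circ|=\nu(w_v^\circ)=1$ on $S$. Also $J|\det W_S^\circ|=1$. This is (4), which proves (a).

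For $v\notin S$, the row $M^\circ_v$ has $\ell_1$ norm one. Let $\mathrm{Pa}(v)$ be its support. These supports are disjoint, because no selection chooses a column twice.

Suppose that $u,u'\in\mathrm{Pa}(v)$ are distinct. Switching the choice of $v$ from $u$ to $u'$ exchanges one vector of the orthonormal basis $D_T^\circ$. Hence the columns $D^\circ_u$ and $D^\circ_{u'}$ are unit vectors that agree up to sign. If $\mathrm{Pa}(v)$ had a third element, choosing it would make them orthogonal. So $|\mathrm{Pa}(v)|\le2$, which proves (b).

**Step 3: Features.** The encoder solves
$$\begin{pmatrix}(I-\hat M)_{S^c}/s\\ D\end{pmatrix}F=\begin{pmatrix}W_{S^c}/(\lambda s)\\ R\end{pmatrix},$$
where the subscript selects rows. The square matrix on the left has an invertible limit, because the determinant of that limit times $\det W_S^\circ$ equals $\pm\det Z(-M^\circ,W^\circ,D^\circ)$. Therefore $F\to F^\circ$, with $M^\circ F^\circ=0$ and $D^\circ F^\circ=I$.

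Fix a selection, and put $q_j=D^\circ_j$ for $j\in T$. Let $u\notin T$ be the column chosen by $v$. If $\mathrm{Pa}(v)=\{u\}$, the row $F^\circ_u$ vanishes. If $\mathrm{Pa}(v)=\{u,j\}$, then $j\in T$, the row $F^\circ_u$ is a multiple of $F^\circ_j$, and $D_u^\circ=\pm q_j$. Consequently
$$I=D^\circ F^\circ=\sum_{j\in T}\gamma_jq_jF^\circ_j$$
for some scalars $\gamma_j$. Multiplying on the left by $q_j^\top$ gives $q_j^\top=\gamma_jF_j^\circ$, which proves (c).

**Step 4: The error term when $n=km$, $k\ge2$.** We first show that any $G$ with $|\det G|=1$ factors as $G=QU_1U_2$. Here $Q$ is orthogonal, and each $U_i$ is unit triangular for some ordering of the indices. It suffices to order the columns of $G$ and add to each a combination of later ones, so that all Gram–Schmidt lengths become one.

This is trivial in dimension one. In higher dimension, Hadamard's inequality shows that some row of $G^{-1}$ has norm at least one. The corresponding column of $G$ is then at distance at most one from the span of the others. Adding a vector from that span makes it a unit vector. Put this vector first, and project the other columns onto its orthogonal complement. Their determinant there is $\pm1$, so induction finishes the argument.

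With $V$ as in Lemma 1, write $V^{-1}=J^{1/m}QU_1U_2$. Use $k$ layers of $m$ vertices, joining consecutive layers by $sI$. Give the first layer the internal weights $I-U_2^{-1}$ and the second layer the internal weights $I-U_1^{-1}$. Place the sources $sV$ on the first layer and the decoder $Q$ on the last. This graph is acyclic, so its vertices can be ordered to make $\hat M$ strictly lower triangular. It computes $s^kQU_1U_2V=\lambda I$, and (7) gives $\mathcal L/\beta\le ns+O(1)$.

Conversely, (8), A1 and $R\to I$ give constants $c_1,c_2>0$ with
$$\mathcal L/\beta\ge c_1\|I-R\|_F^2/\beta+ns-c_2s\|I-R\|_F-n\ge ns-n-O(\beta s^2).$$
Finally, $\beta s^2=O(\alpha\lambda^{2/k-1})=O(1)$. ∎

### A.2 Proof for Theorem 2

**Step 1: The limiting problem.** The function $\Psi$ is invariant under rescaling rows. If all $\delta_i(V)=1$, then $V=UQ^\top$ with $U$ unit lower triangular and $Q$ orthogonal. Take $D=Q$, $F=Q^\top$, $\hat M=I-U$, and lag matrices attaining each $\nu(v_i)$. This gives $\mathcal L/\alpha=\Psi(V)+O(1/\lambda)$. Hence minimizers satisfy $\limsup\mathcal L/\alpha\le\inf\Psi$.

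Since $\alpha\to0$, we obtain $R\to I$. The matrix $V=(I-\hat M)F$ is bounded, because $\sum_i\nu(v_i)\le\mathcal L/\alpha$. The distance from row $i$ of $F$ to the span of all its other rows is the reciprocal of the norm of column $i$ of $F^{-1}=R^{-1}D$. Therefore
$$\delta_i(V)=\delta_i(F)\ge1/|R^{-1}D\mathbf e_i|\ge1-o(1).$$
As $|\det V|=\prod_i\delta_i(V)$, any subsequential limit $V^\circ$ is invertible and has all $\delta_i(V^\circ)\ge1$. It satisfies
$$\Psi(V^\circ)\le\sum_i\nu(v_i^\circ)\le\inf\Psi.$$
So $V^\circ$ minimizes $\Psi$, and all $\delta_i(V^\circ)=1$. It follows that $|\det D|=|\det R|/|\det V|\to1$. By Hadamard's inequality, every limit of $D$ is orthogonal.

**Step 2: Failure of recovery.** If the residuals tend to a scaled permutation of $\epsilon_t$, then $V^\circ H$ is a scaled permutation matrix. Some ordering $v_1,\dots,v_m$ of the rows of $H^{-1}$ then minimizes $\Psi$. These rows satisfy $\nu(v_i)=1$.

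Replace $v_1$ by $v_1+\eta v_2$. For the corresponding noise components $a\ne b$,
$$\nu(v_1+\eta v_2)\le\mathbb E|\epsilon_{t,a}+\eta\epsilon_{t,b}|=1+o(\eta).$$
The last equality follows from dominated convergence, since $\epsilon_{t,a}\ne0$ almost surely and $\mathbb E[\operatorname{sign}(\epsilon_{t,a})\epsilon_{t,b}]=0$.

The replacement changes $\delta_1$ to $|v_1+\eta v_2|$. It preserves $\delta_1\delta_2$ and every later $\delta_i$. So the change in $\Psi$ is at most
$$\eta\,\frac{v_1^\top v_2}{|v_1|^2}\Big(\frac1{\delta_2}-\frac1{\delta_1}\Big)+o(\eta).$$
Minimality for both signs of $\eta$ forces $v_1^\top v_2=0$ or $\delta_1=\delta_2$. That is,
$$(v_1^\top v_2)\big(|v_1|^4-|v_1|^2|v_2|^2+(v_1^\top v_2)^2\big)=0.$$
This is a nonzero polynomial condition on two rows of $H^{-1}=(I-M)A^{-1}$. For almost every $A$, it fails for every ordered pair of distinct rows. ∎

### A.3 Proof for Theorem 3

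**Step 1: The function $\kappa$.** We have $y\le e^{y/e}$, with equality at $y=e$. This gives $\kappa(0)=1$. It also gives
$$\sum_jy_1\cdots y_j\le\sum_jy_je^{(y_1+\dots+y_{j-1})/e}\le\int_0^{y_1+\dots+y_k}e^{x/e}\,dx,$$
so $\kappa(1)\le e$. As a finite-valued supremum of increasing convex polynomials on $[0,1]$, the function $\kappa$ is nondecreasing, convex and lower semicontinuous. It is therefore continuous on $[0,1]$.

For $s\ge e$ and a list $b\in[0,\infty)^k$, define
$$g(b)=\sum_{j=1}^kb_1\cdots b_j,\qquad \varphi(b)=\frac1s\sum_jb_j+k\log(s/e).$$
The substitution $b=(s/e)y$ shows that $\kappa(e/s)=\sup_b g(b)e^{-\varphi(b)}$, where the supremum runs over lists of all lengths.

**Step 2: A sharp determinant inequality.**

**Lemma 3 (Sharp Volume Bound).** *Suppose that a circuit on $n$ vertices computes $X$, and let $c=\|\hat M\|_1+\sum_v|w_v|$. For every $s\ge e$,*
$$\log|\det X|\le c/s+n\log(s/e)+m\log\kappa(e/s).$$

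*Proof.* The determinant of $Z(I-\hat M,W,D)$ is affine in each column of $\hat M$. A nonzero column is a convex combination of the columns obtained by keeping one of its nonzero entries and rescaling it to the full $\ell_1$ norm. One of these replacements does not decrease $|\det X|$. Make such a replacement in every nonzero column.

Then do the same in every row $(\hat M_v,w_v)$, treating $w_v$ as one entry of size $|w_v|$. These operations preserve $c$ and create no new nonzero entries. Each vertex now has at most one child and at most one input, which is either a parent or a source.

The circuit is thus a union of disjoint paths. For each path, let $b$ list the norm of the source at its first vertex, followed by the moduli of its edge weights. The path contributes to $X$ a matrix of rank at most one and operator norm at most $g(b)$. The values $\varphi(b)$ sum to $c/s+n\log(s/e)$.

Define $f(0)=0$ and $f(x)=\inf\{\varphi(b):g(b)\ge x\}$ for $x>0$. Then $f\ge0$ and $f(x)\ge\log x-\log\kappa(e/s)$. If $b_1>0$, the map $\eta\mapsto g(\eta b)$ is a convex increasing bijection of $[0,\infty)$, so its inverse is concave. Hence $f$ is an infimum of concave increasing functions on $(0,\infty)$, and setting $f(0)=0$ preserves concavity.

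Rotfel'd's theorem [19, Theorem IV.2.14] states that if $f:[0,\infty)\to[0,\infty)$ is concave and $f(0)=0$, then $X\mapsto\sum_jf(\sigma_j(X))$ is subadditive, where the $\sigma_j$ are the singular values. A jump at zero is covered by applying the theorem to $\min(f(x),ax)$ and letting $a\to\infty$. Therefore
$$\log|\det X|-m\log\kappa(e/s)\le\sum_jf(\sigma_j(X))\le\sum_{\text{paths}}\varphi(b).\qquad∎$$

From now on, $s$ is as in Theorem 3. Either $\bar n=n$ or $s=e$, and in both cases
$$\log\Delta-n\log(s/e)=\bar n. \tag{10}$$

**Step 3: A matching construction.** We show that $\min\mathcal L\le\beta s(K+o(1))$. It suffices to treat subsequences along which $s$ converges in $[e,\infty]$. If $s\to\infty$, then $\bar n=n$ and $\kappa(e/s)\to1$, so Lemma 1 applies.

Suppose instead that $s$ has a finite limit, so that $\bar n\to\infty$. Fix $\eta>0$. By continuity of $\kappa$, there is a fixed list $y$, of length $k$, such that $b=(s/e)y$ eventually satisfies
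$$\log g(b)-\varphi(b)\ge\log\kappa(e/s)-\eta.$$
Write $H=Q\operatorname{diag}(d_i)U$, with $Q$ orthogonal, $d_i>0$, and $U$ unit lower triangular with rows $U_i$. Choose integers $k_i=\bar n/m+O(1)$ that sum to $\lfloor\bar n\rfloor-mk$. Define $s_i$ by $s_i^{k_i}g(b)=\lambda d_i$. Since $\bar n\log s=m\log\lambda+O(1)$, we have $k_i\log(s_i/s)=O(1)$.

Build $m$ paths, one after another, and leave any other vertices unused. Path $i$ has the weight list $(s_i,\dots,s_i,b_1,\dots,b_k)$, with $k_i$ copies of $s_i$. Its first weight stands for the source $s_i\mathbf e_i^\top$. Its last $k$ vertices have decoder column $Q\mathbf e_i$, and its other vertices have decoder column zero.

We add edges so that the first vertex of path $i$ carries $s_iU_i$. The row $U_i-\mathbf e_i^\top$ is a fixed combination of the rows $U_j$ with $j<i$. By induction, vertex $k_j$ of path $j$ carries $\lambda d_jU_j/g(b)$. So edges from these vertices, of total weight $O(1/\lambda)$, suffice. The circuit now computes $\sum_iQ\mathbf e_i\,\lambda d_iU_i=\lambda H$.

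We have $k_is_i/s=k_i+k_i\log(s_i/s)+o(1)$. Also $(\sum_ik_i)\log(s/e)=(n-mk)\log(s/e)$, since either $\bar n=n$ or $s=e$. Using (10), the cost $c$ of the circuit satisfies
$$\frac cs=\log\Delta-m\log g(b)-(n-mk)\log(s/e)+\frac ms\sum_jb_j+o(1)\le K+m\eta+o(1).$$
In particular, the additive constant in Lemma 3 cannot be lowered.

Multiply $W$ on the right by $H^{-1}$. The circuit then computes $\lambda I$. By (5), the $\nu$-norms of its sources equal their previous Euclidean norms. Apply (7) and let $\eta\to0$.

**Step 4: The minimizers.** The function $x\mapsto x\Delta^{1/x}$ decreases on $(0,\log\Delta]$. Eventually $\bar n\ge m+1$, so $s\bar n\le(m+1)\Delta^{1/(m+1)}=o(\lambda)$. Step 3 then gives $\mathcal L\to0$, and hence $R\to I$.

Write $\xi_v=(\lambda/s)\hat\epsilon_{t,v}=u_v^\top\epsilon_t+c_v^\top p_t$, where $u_v=H^\top w_v/s$. For a fixed invertible $G$, apply Lemma 3 to the circuit $(D,\hat M,WHG)$, which computes $\lambda RHG$. With (10), this gives
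$$\|\hat M\|_1/s+\sum_v|G^\top u_v|\ge K+\log|\det G|-o(1). \tag{11}$$
Step 3 gives
$$\|\hat M\|_1/s+\sum_v\mathbb E|\xi_v|\le\mathcal L/(\beta s)\le K+o(1). \tag{12}$$
Taking $G=I$ and using (5) proves the value formula. Subtracting (11) from (12) gives
$$\sum_v\mathbb E|\xi_v|\le\sum_v|G^\top u_v|-\log|\det G|+o(1). \tag{13}$$
With $G=I/2$ and (5), this shows that $\sum_v\mathbb E|\xi_v|$ is bounded.

Put $\zeta_v=(u_v,c_v)$. Let $\mu$ be the measure on the unit sphere that places mass $|\zeta_v|$ at $\zeta_v/|\zeta_v|$ for each $\zeta_v\ne0$. Its total mass is bounded, because $\mathbb E|u^\top\epsilon_t+c^\top p_t|$ is a norm in $(u,c)$.

Consider any weak subsequential limit of $\mu$. By (13) with $G=I$, it is supported where the two ends of (5) are equal, namely on the points $\pm(\mathbf e_i,0)$. Let $\mu_i$ be the mass of the $i$-th pair. Taking $G=\operatorname{diag}(h_i)$ in (13) gives
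$$\sum_i\mu_i\le\sum_i(h_i\mu_i-\log h_i)\qquad\text{for all } h_i>0.$$
Equality holds when all $h_i=1$, so differentiating there gives $\mu_i=1$ for each $i$.

Assign each nonzero $\zeta_v$ to the point $\pm(\mathbf e_{i(v)},0)$ nearest to $\zeta_v/|\zeta_v|$, and set $\gamma_v=\pm|\zeta_v|$ with the same sign. If $\zeta_v=0$, set $\gamma_v=0$ and choose any label. Every weak limit of $\mu$ has the form just found, so
$$\sum_v|\zeta_v-\gamma_v(\mathbf e_{i(v)},0)|\to0,\qquad \sum_{v:\,i(v)=i}|\gamma_v|\to1.$$
This is the claim about the residuals. It also shows that $\sum_v|u_v|$ and $\sum_v\mathbb E|\xi_v|$ both tend to $m$. The formula for $\|\hat M\|_1$ now follows from (11) with $G=I$ and (12). ∎

### A.4 Limitations

The results describe global minimizers of (2) with a normalized decoder, as $\beta/\alpha\to0$. The constants depend on the dimension and on the data, and we report no experiments. The runs in [1] use finite training and weight decay, and their LLM models add a TopK nonlinearity. Our theorems therefore do not determine whether any particular relation reported there is an amplifier edge. Theorem 1 describes $\hat M$ at leading order and leaves its smaller entries undetermined. For growing width, we have proved noise recovery only under A2.
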